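\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\mgam}{\bar{\bm{\gamma}}}
\newcommand{\tx}{\tilde{x}}

\begin{document}

\title{Short Proofs for Parameter Server Consistency Models\\ through a Variance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Parameter servers speed up distributed Machine Learning by letting workers compute on stale parameters. Dai, Kumar, Wei, Ho, Gibson and Xing analyzed the stability of stochastic gradient descent in this setting. Their main result is a recursion for the variance of a worker's view under the Stale Synchronous Parallel model. We give a short proof of it. Removing the centered part of the staleness gives an exact formula for the variance, and the recursion follows from one expansion of a square and the Cauchy--Schwarz inequality. The proof identifies the higher-order term and does not need an invertible Hessian. We also prove the two companion results, the variance recursion for value-bounded consistency and the exponential tail bound on regret, the latter with its original constants.
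\end{quote}
\end{abstract}

\section{Introduction}

Large Machine Learning models are trained on clusters, where many workers update one set of parameters held by a Parameter Server. Keeping every copy current is expensive, so the server follows a \emph{consistency model} that limits how wrong a copy may be. Stale Synchronous Parallel (SSP)~\cite{ho} limits the age of the missing updates, and Value-bounded Asynchronous Parallel (VAP)~\cite{dai} limits their size.

Ho et al.~\cite{ho} showed that stochastic gradient descent (SGD) converges under SSP. Dai et al.~\cite{dai} went on to study how the distribution of staleness affects it. The theoretical contribution they put forward is a pair of variance recursions. We take the one for SSP (their Theorem~6), which covers the system they build, as their main theorem. They compare it with a recursion for VAP (their Theorem~2) and complement it with a tail bound on regret (their Theorem~5).\footnote{Numbering refers to the arXiv version of~\cite{dai}.}

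The original proof of the SSP recursion is a long computation with nested expectations, in which the random staleness is carried through every term. We remove that randomness first. The variance of a view equals the variance of its conditional mean plus one scalar term, and consecutive conditional means differ by an explicit increment. This leaves four error terms, each estimated directly. We prove all three results without using any lemma of~\cite{dai}.

\section{Consistency Models}

Let $f=\sum_{t=1}^T f_t$, where the $f_t:\mathbb{R}^d\to\mathbb{R}$ are convex and differentiable, and let $x^*$ minimize $f$. Step $t$ evaluates $\nabla f_t$ at some worker's noisy view of the parameters. The analysis compares this view with a reference state containing exactly the earlier updates. The standing conditions are those of~\cite{dai}: the computed gradients have norm at most $L$, and all views and reference states $x$ satisfy $\frac12\|x-x^*\|^2\le F^2$.

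\subsection{Value-bounded Asynchronous Parallel (VAP)}

Write $\breve x_t$ for the view, $\breve g_t=\nabla f_t(\breve x_t)$ for the gradient, and $\breve\eta_t$ for the prescribed step size. The reference states obey $\hat x_{t+1}=\hat x_t-\breve\eta_t\breve g_t$.

\paragraph{VAP condition:} $\|\breve x_t-\hat x_t\|_\infty\le v_t=v_0/\sqrt t$.

\subsection{Stale Synchronous Parallel (SSP)}

There are $P$ workers and a staleness threshold $s\ge1$. Put $M=(2s+1)P$. Step $t$ belongs to clock $c=\lfloor t/P\rfloor$, and its \emph{window} $\W_t$ is the set of positive integers whose clock lies in $[c-s,c+s-1]$.\footnote{For $s=0$ this window is empty. Adding clock $c+s$ to it covers that case and changes none of the proofs.} With $\tx_t$ denoting the view, set
\[
\eta_t=\eta/\sqrt t,\qquad g_t=\nabla f_t(\tx_t),\qquad u_t=-\eta_tg_t,\qquad x_t=x_0+\sum_{1\le j<t}u_j,
\]
and let $g_j=u_j=0$ for $j>T$.\footnote{The proofs in~\cite{dai} use $x_{t+1}=x_t+u_t$, as we do, although the definition printed there includes $u_t$ in $x_t$. The tail bound holds under either convention, since $\langle g_t,x_{t+1}-x^*\rangle\le\langle g_t,x_t-x^*\rangle$.}

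\paragraph{SSP condition:} $\tx_t$ is the sum of $x_0$, all updates preceding $\W_t$, and some subset of the updates in $\W_t$.

\medskip\noindent
Following~\cite{dai}, we measure the error of a view in units of the average update:
\begin{equation}\label{eq:decomp}
\tx_t=x_t+\bar u_t\bgam_t,\qquad \bar u_t=\frac1M\sum_{j\in\W_t}\|u_j\|,\qquad \gamma_t:=\|\bgam_t\|\le M.
\end{equation}
The inequality holds because $\tx_t-x_t$ is a signed sum of distinct updates from $\W_t$. When $\bar u_t=0$, we allow $\bgam_t$ to be any vector of norm at most $M$.

\section{Theoretical Analysis}

We state the results here and prove them in the appendix. For random vectors or scalars, write
\[
\cov(X,Y)=\E\langle X-\E X,\,Y-\E Y\rangle,\qquad \Var(X)=\sd(X)^2=\cov(X,X),\qquad \rms(X)^2=\E\|X\|^2 .
\]
The seminorm $\sd$ satisfies $\sd(X)\le\rms(X-b)$ for every constant $b$, and $|\cov(X,Y)|\le\sd(X)\sd(Y)$.

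The variance results assume that $f$ has a Hessian at $x^*$. By Taylor's theorem near $x^*$ and continuity elsewhere, there is then a constant $H$ such that
\begin{equation}\label{eq:H}
f(x)-f(x^*)\le H\|x-x^*\|^2\qquad\text{whenever }\|x-x^*\|\le 3F .
\end{equation}
Constants in $\bigo(\cdot)$ depend only on $\eta,L,F,H,s,P$ and, for VAP, on $d$.

\subsection{SGD with Inconsistent Views}

\paragraph{VAP} Let $\rho_t=\rms(\breve x_t-x^*)$ and $\delta_t=\max_{k\in\{t,t+1\}}\rms(\|\breve x_k-\hat x_k\|_\infty)$, so that $\delta_t\le v_t$.

\begin{theorem}[Variance under VAP]\label{thm:vap}
Suppose $f$ has a Hessian at $x^*$. For $1\le t<T$,
\[
\Var(\breve x_{t+1})=\Var(\breve x_t)-2\breve\eta_t\cov\big(\hat x_t,\E[\breve g_t\mid\hat x_t]\big)+\bigo(\delta_t)+\bigo(\breve\eta_t^2\rho_t^2).
\]
\end{theorem}

This is Theorem~2 of~\cite{dai}. We have restored the factor $\breve\eta_t$ on the covariance, which is lost in the last line of the proof given there.

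\paragraph{SSP} The tail bound needs one assumption, which enters the proof in~\cite{dai} through Bernstein's inequality.

\begin{assumption}\label{a:iid}
The norms $\gamma_t$ are independent and share one law, with mean $\mu_\gamma$ and variance $\sigma_\gamma$.
\end{assumption}

\begin{theorem}[Regret under SSP]\label{thm:tail}
Let $R=\sum_{t=1}^Tf_t(\tx_t)-f(x^*)$ and $\bar\eta_T=\eta^2L^4(\ln T+1)/T$. Under Assumption~\ref{a:iid}, for every $\tau>0$,
\[
\Pr\left[\frac RT-\frac1{\sqrt T}\Big(\eta L^2+\frac{F^2}{\eta}+2\eta L^2\mu_\gamma\Big)\ge\tau\right]
\le\exp\left\{\frac{-T\tau^2}{2\bar\eta_T\sigma_\gamma+\frac23\eta L^2(2s+1)P\tau}\right\}.
\]
\end{theorem}

The main theorem of~\cite{dai} refers to three assumptions, of which two are printed. We state the second and third in the form in which its proof invokes them.

\begin{assumption}\label{a:ind}
The vector $\bgam_t$ is independent of $(x_t,\bar u_t)$.
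\end{assumption}
\begin{assumption}\label{a:stat}
The mean $\mgam=\E\bgam_t$ does not depend on $t$.
\end{assumption}

It follows that $\nu:=\Var(\bgam_t)=\mu_\gamma^2+\sigma_\gamma-\|\mgam\|^2$ does not depend on $t$ either. Our proof rests on an exact formula for $\Var_t:=\Var(\tx_t)$.

\begin{lemma}\label{lem:split}
Let $y_t=x_t+\bar u_t\mgam$. Under Assumptions~\ref{a:iid}--\ref{a:stat}, $\ \Var_t=\Var(y_t)+\nu\,\E\bar u_t^2$.
\end{lemma}

The error terms of the recursion involve the distance to the optimum and the change between successive gradient norms:
\[
\rho_t=\rms(\tx_t-x^*),\qquad \xi_t=\max_{j,\,j+1\,\in\,\W_t\cup\W_{t+1}}\rms\big(\|g_j\|-\|g_{j+1}\|\big).
\]
In~\cite{dai} these are written as $\|\tx_t-x^*\|$ and $\|g_t\|-\|g_{t+1}\|$. We take root mean squares because the recursion relates deterministic numbers. We take the maximum over the window because $\bar u_{t+1}-\bar u_t$, which the original proof treats as $\bigo(\eta_t\xi_t)$, compares gradients $2sP$ steps apart. With $j=t$ alone the statement would be false, as an example at the end of the appendix shows.

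\begin{theorem}[Variance under SSP; main theorem]\label{thm:main}
Suppose $f$ has a Hessian at $x^*$ and Assumptions~\ref{a:iid}--\ref{a:stat} hold. For $1\le t<T$,
\[
\Var_{t+1}=\Var_t-2\eta_t\cov\big(x_t,\E[g_t\mid x_t]\big)+\bigo(\eta_t\xi_t)+\bigo(\eta_t^2\rho_t^2)+\bigo^*_{\gamma_t}.
\]
With $a_k=\frac1M\sum_{j\in\W_k}\eta_j$, the last term is
\[
\bigo^*_{\gamma_t}=\nu\,(a_{t+1}^2-a_t^2)\,\E\|g_t\|^2=\bigo\big(\eta_t^4\;\E\|g_t\|^2\;\E\gamma_t^2\big).
\]
\end{theorem}

In~\cite{dai}, $\E[g_t\mid x_t]$ is written $\E^{\Delta_t}[g_t]$, and $\bigo^*_{\gamma_t}$ stands for unspecified staleness terms of order at least five. Here it is a single term of order six in the step size and the gradient, and it is nonpositive once $t\ge(s+1)P$. The variance thus decreases whenever the covariance term is positive and outweighs the errors. That condition is discussed informally in~\cite{dai} and is not asserted by the theorem, there or here.

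\subsection{Comparison with the Original Proofs}

The original proof of Theorem~\ref{thm:main} introduces two families of auxiliary variables by changes of variables in densities. It expands each variance into six terms, expands four of those again, and regroups a difference of twelve terms. Lemma~\ref{lem:split} and the single identity~\eqref{eq:exact} below replace all of this.

Fewer hypotheses are used as well. We need neither densities nor an invertible Hessian. The original proof also uses $\|g_t\|=\bigo(\|\tx_t-x^*\|)$, which presumes $\nabla f_t(x^*)=0$ for the individual component. Our Lemma~A.1 serves only to avoid that presumption. A reader who grants the estimate may skip the lemma, and the proof then applies to randomly drawn components too.

For Theorem~\ref{thm:tail} we keep the original plan, a regret bound followed by Bernstein's method, but one step must change. Lemma~4 of~\cite{dai} asserts $\bar u_t\le\eta L/\sqrt t$, which can fail because a window contains earlier and larger steps. For $P=1$, $s=4$, $t=5$ and gradients of norm $L$, we have $\bar u_5>0.48\,\eta L>\eta L/\sqrt5$. A double count gives the summed bounds that are actually needed, with the same constants.

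\section{Related Work and Discussion}

The closest work is that of Dai et al.~\cite{dai}, to whom the three theorems and the decomposition~\eqref{eq:decomp} are due. We know of no other proof of their variance recursions. Their analysis builds on Ho et al.~\cite{ho}. The underlying regret argument is Zinkevich's~\cite{zinkevich}, which Langford et al.~\cite{langford} extended to delayed gradients. Wang et al.~\cite{psp} adapt the tail bound to other synchronization rules.

Mania et al.~\cite{mania} simplified many analyses of asynchronous methods by treating them as serial methods with perturbed inputs. This approach also yields rates that avoid the maximum delay~\cite{koloskova,mishchenko}. Those results concern optimization error, whereas Theorem~\ref{thm:main} describes the one-step change in the variance of a view.

Our tools are standard, and the contribution is the shorter route through them. Lemma~\ref{lem:split} is an instance of the law of total variance. Lemma~A.1 is the familiar way of bounding the gradient of a convex function by its growth. The exponential moment computation is the textbook proof of Bernstein's inequality~\cite{blm}. Counting the windows that contain a given update is routine in the analysis of delays; see~\cite{su} for a recent use.

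{\small
\begin{thebibliography}{10}

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem{dai}
W.~Dai, A.~Kumar, J.~Wei, Q.~Ho, G.~Gibson, and E.~P. Xing.
\newblock High-performance distributed ML at scale through parameter server consistency models.
\newblock In {\em AAAI}, 2015. arXiv:1410.8043.

\bibitem{ho}
Q.~Ho, J.~Cipar, H.~Cui, J.~K. Kim, S.~Lee, P.~B. Gibbons, G.~A. Gibson, G.~R. Ganger, and E.~P. Xing.
\newblock More effective distributed ML via a stale synchronous parallel parameter server.
\newblock In {\em NIPS}, 2013.

\bibitem{koloskova}
A.~Koloskova, S.~U. Stich, and M.~Jaggi.
\newblock Sharper convergence guarantees for asynchronous SGD for distributed and federated learning.
\newblock arXiv:2206.08307, 2022.

\bibitem{langford}
J.~Langford, A.~Smola, and M.~Zinkevich.
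\newblock Slow learners are fast.
\newblock arXiv:0911.0491, 2009.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan.
\newblock Perturbed iterate analysis for asynchronous stochastic optimization.
\newblock arXiv:1507.06970, 2015.

\bibitem{mishchenko}
K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth.
\newblock Asynchronous SGD beats minibatch SGD under arbitrary delays.
\newblock arXiv:2206.07638, 2022.

\bibitem{su}
J.~Su, M.~Liu, Y.~Zhang, and C.~Wu.
\newblock A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping.
\newblock arXiv:2610.10273, 2026.

\bibitem{psp}
L.~Wang, B.~Catterall, and R.~Mortier.
\newblock Probabilistic synchronous parallel.
\newblock arXiv:1709.07772, 2017.

\bibitem{zinkevich}
M.~Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In {\em ICML}, 2003.

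\end{thebibliography}
}

\section{Appendix}

The first proof is independent of the rest. The proof of the main theorem starts at Lemma~\ref{lem:split}.

\paragraph{Theorem~\ref{thm:tail}} (Regret under SSP)

\begin{proof}
Let $w_t=\frac1M\sum_{j\in\W_t,\,j\le T}j^{-1/2}$, so that $\bar u_t\le\eta Lw_t$. A window has at most $M$ elements, so $w_t\le1$ and, by Cauchy--Schwarz, $w_t^2\le\frac1M\sum_{j\in\W_t,\,j\le T}j^{-1}$. Each $j$ lies in at most $M$ windows. Hence
\[
\sum_{t\le T}w_t\le\sum_{j\le T}j^{-1/2}\le2\sqrt T,\qquad \sum_{t\le T}w_t^2\le\sum_{j\le T}j^{-1}\le1+\ln T .
\]
Put $D_t=\frac12\|x_t-x^*\|^2$. Convexity, \eqref{eq:decomp} and $x_{t+1}=x_t-\eta_tg_t$ give
\[
f_t(\tx_t)-f_t(x^*)\le\langle g_t,x_t-x^*\rangle+L\bar u_t\gamma_t
\le\frac{D_t-D_{t+1}}{\eta_t}+\frac{\eta_tL^2}2+\eta L^2w_t\gamma_t .
\]
Since $\sum_t\sqrt t\,(D_t-D_{t+1})\le\sum_t(\sqrt t-\sqrt{t-1})D_t\le F^2\sqrt T$, summing yields
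\[
R\le\sqrt T\Big(\eta L^2+\frac{F^2}\eta+2\eta L^2\mu_\gamma\Big)+\eta L^2\sum_{t\le T}Z_t,\qquad Z_t=w_t(\gamma_t-\mu_\gamma).
\]
The event in the theorem therefore implies $\sum_tZ_t\ge z:=T\tau/(\eta L^2)$.

The $Z_t$ are independent and centered, with $|Z_t|\le M$ and $\sum_t\E Z_t^2\le V:=\sigma_\gamma(1+\ln T)$. If $V=0$, they vanish almost surely and we are done. Otherwise let $\lambda=z/(V+Mz/3)$, so that $1-\lambda M/3=\lambda V/z>0$. Using $k!\ge2\cdot3^{k-2}$ for $k\ge2$ in the exponential series,
\[
\E e^{\lambda Z_t}\le1+\frac{\lambda^2\,\E Z_t^2}{2(1-\lambda M/3)}\le\exp\Big(\frac{\lambda z\,\E Z_t^2}{2V}\Big).
\]
By independence and Markov's inequality, $\Pr[\sum_tZ_t\ge z]\le e^{-\lambda z/2}$. Substituting $\lambda$, $z$ and $V$ gives the stated bound.
\end{proof}

\paragraph{Lemma~\ref{lem:split}} \emph{With $y_t=x_t+\bar u_t\mgam$, we have $\Var_t=\Var(y_t)+\nu\,\E\bar u_t^2$.}

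\begin{proof}
Write $\tx_t=y_t+\bar u_t(\bgam_t-\mgam)$. Given $(x_t,\bar u_t)$, the first summand is constant, and by Assumption~\ref{a:ind} the second has mean zero and mean square $\nu\bar u_t^2$. So the summands are uncorrelated and their variances add.
\end{proof}

\paragraph{Lemma A.1} \emph{If \eqref{eq:H} holds and $r=\|x-x^*\|\le\sqrt2F$, then $\|\nabla f_t(x)-\nabla f_t(x^*)\|\le4Hr$.}

\begin{proof}
The functions $B_j(x)=f_j(x)-f_j(x^*)-\langle\nabla f_j(x^*),x-x^*\rangle$ are convex and nonnegative, and they sum to $f(x)-f(x^*)$. Hence, for every $v$ of norm $r$,
\[
\langle\nabla f_t(x)-\nabla f_t(x^*),v\rangle\le B_t(x+v)-B_t(x)\le f(x+v)-f(x^*)\le4Hr^2 .
\]
Maximize over $v$.
\end{proof}

\paragraph{Theorem~\ref{thm:main}} (Variance under SSP; main theorem)

\begin{proof}
Let $h=\bar u_{t+1}-\bar u_t$, so that $y_{t+1}=y_t+(u_t+h\mgam)$. Expanding the variance of this sum and applying Lemma~\ref{lem:split} at $t$ and $t+1$ gives
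\begin{equation}\label{eq:exact}
\begin{split}
\Var_{t+1}-\Var_t={}&2\cov(x_t,u_t)\\
&+2\cov(\bar u_t\mgam,u_t)+2\cov(y_t,h\mgam)+\Var(u_t+h\mgam)\\
&+\nu\,\E[\bar u_{t+1}^2-\bar u_t^2].
\end{split}
\end{equation}
By the tower property, the first line on the right is $-2\eta_t\cov(x_t,\E[g_t\mid x_t])$.

To estimate the other two lines, let $k\in\{t,t+1\}$. Every $j\in\W_k$ is within $M$ steps of $t$, so $\rms(\|g_j\|-\|g_t\|)\le M\xi_t$. Weighting by $\eta_j/M$ and summing,
\begin{equation}\label{eq:ubar}
\bar u_k=a_k\|g_t\|+e_k,\qquad \rms(e_k)\le Ma_k\xi_t .
\end{equation}
Here $a_k=\bigo(\eta_t)$ and $a_{t+1}-a_t=\bigo(\eta_t^3)$. Indeed, for $t>2M$ the two windows lie in $[t/2,\infty)$ and are equal or differ by a shift of $P$, and $\eta_j-\eta_{j+P}=\bigo(j^{-3/2})$. The values $t\le2M$ affect only the constants.

Lemma~A.1 bounds both $\sd(g_t)$ and $\sd(\|g_t\|)$ by $4H\rho_t$, and Lemma~\ref{lem:split} gives $\sd(y_t)\le\sd(\tx_t)$. Together with~\eqref{eq:ubar}, these yield
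\begin{align*}
\sd(y_t)&\le\rho_t, & \sd(\bar u_t)&=\bigo(\eta_t\rho_t+\eta_t\xi_t),\\
\sd(u_t)&=\bigo(\eta_t\rho_t), & \sd(h)&=\bigo(\eta_t^3\rho_t+\eta_t\xi_t).
\end{align*}
Also $\|\mgam\|\le M$, $\nu\le M^2$, $\eta_t\le\eta$, $\rho_t\le\sqrt2F$ and $\xi_t\le L$. By Cauchy--Schwarz, the second line of~\eqref{eq:exact} is therefore $\bigo(\eta_t^2\rho_t^2+\eta_t\xi_t)$.

Finally, $0\le\bar u_k\le a_kL$, so \eqref{eq:ubar} gives $\big|\bar u_k^2-a_k^2\|g_t\|^2\big|\le2a_kL|e_k|$. The third line of~\eqref{eq:exact} is thus
\[
\nu\,(a_{t+1}^2-a_t^2)\,\E\|g_t\|^2+\bigo(\eta_t^2\xi_t),
\]
where $a_{t+1}^2-a_t^2=\bigo(\eta_t^4)$ and $\nu\le\E\gamma_t^2$.
\end{proof}

\paragraph{Theorem~\ref{thm:vap}} (Variance under VAP)

\begin{proof}
For $k\in\{t,t+1\}$, the numbers $\sd(\breve x_k)$ and $\sd(\hat x_k)$ are at most $\sqrt2F$ and differ by at most $\sqrt d\,\delta_t$. Hence $\Var(\breve x_k)=\Var(\hat x_k)+\bigo(\delta_t)$. Moreover,
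\[
\Var(\hat x_{t+1})=\Var(\hat x_t)-2\breve\eta_t\cov\big(\hat x_t,\E[\breve g_t\mid\hat x_t]\big)+\breve\eta_t^2\Var(\breve g_t),
\]
and $\Var(\breve g_t)\le16H^2\rho_t^2$ by Lemma~A.1.
\end{proof}

\paragraph{Example (why $\xi_t$ ranges over the window).}
This example is not used in the proofs. Take $d=s=1$, $P=6$, $x_0=0$ and $f_1(x)=x^2$, and let $t+1$ be the first step of a late clock $c$. Choose linear $f_{t+2},\dots,f_{t+5}$ whose updates are $\eta_t,-\eta_t,\eta_t,-\eta_t$, and a linear $f_{t+6}$ that makes the five slopes sum to zero. All other components vanish, so $f(x)=x^2$ and $x^*=0$, and $L,F$ can be chosen independently of $t$.

The SSP condition allows each view in clocks $c$ and $c+1$ to err by either of $\pm\eta_t$, by including a later one of the four updates or omitting an earlier one. Choose these signs independently and uniformly. On these two clocks $\bar u_j$ is a single positive constant, so the $\bgam_j$ share a symmetric law. Elsewhere $\bar u_j=0$, and we draw $\bgam_j$ independently from the same law. Assumptions~\ref{a:iid}--\ref{a:stat} hold and $\rho_t=g_t=g_{t+1}=0$. Yet $\Var_{t+1}-\Var_t=\eta_t^2$, which no term of fifth order can absorb.

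\end{document}
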